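# Asymptotic Distributions and Sharp Smoothness Thresholds for Overlap Measures Estimated from Diffusion Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies overlap measures when each of $m$ populations is observed through one continuous path of length $T$. The paths are independent stationary Langevin diffusions on the $d$-dimensional torus. Their densities are bounded away from zero and range over sufficiently large Hölder balls with exponents $\alpha_1,\dots,\alpha_m>0$. For every nonconstant measure $\int\Psi(f_1,\dots,f_m)$ with smooth $\Psi$, the minimax rate is found up to a logarithmic factor. A uniformly efficient, asymptotically normal estimator exists if and only if $\sum_{j\in S}\alpha_j>d/2-p/(p-1)$ for every set $S$ of $p\ge2$ populations that interact in $\Psi$. For Pianka's and MacArthur-Levins measures the condition is $\alpha_1+\alpha_2>(d-4)/2$, and the rate is found exactly. Pairs of populations need not be the hardest part of the problem. In dimension three, with a common exponent, the threshold for Matusita's affinity is $0$ for two or three populations, $1/24$ for four, and $1/20$ for five or more.

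## 1. Introduction

Ecologists compare populations by asking how far their use of space or resources coincides. The usual summaries are functionals of the population densities. Pianka's measure [2] and the MacArthur-Levins measure [3] compare two populations, and Matusita's affinity [4] compares any number. An estimate of such a measure is of little use without its sampling distribution.

Alodat, Alodat and Omari [1] raised the problem of finding that distribution for the first two measures without a parametric model. They studied kernel plug-in estimators from independent samples. Their normalization $\sqrt{nh_n}$ is the one for a density at a point. Integrated quantities fluctuate on the smaller scale $n^{-1/2}$, so this normalization gives a degenerate limit, and we do not use their theorems. For independent samples, the smoothness threshold for root-$n$ estimation of integral functionals is $d/4$, and it is set by the quadratic term [5, 6, 7]. See [8] for two-sample functionals.

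Overlap is also often estimated from movement tracks. Winner et al. [9] developed inference for Gaussian home ranges. Michelot et al. [10] proposed the Langevin diffusion as a movement model with an arbitrary stationary density. For a continuously observed diffusion in dimension $d\ge3$, a kernel density estimator has variance of order $h^{2-d}/T$ [11], so the theory for independent samples does not carry over. The closest earlier work that we know is by Giordano and Ray [12]. They obtained efficient inference for nonlinear functionals of one periodic Langevin diffusion, under smoothness conditions that grow with $d$. We know of no minimax theory for the overlap of several paths.

In this paper we give such a theory for independent stationary Langevin paths on the torus, observed continuously, with Hölder densities bounded away from zero. A set $S$ of $p$ interacting populations, with total smoothness $\sigma_S$, contributes the rate
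$$T^{-p\sigma_S/(2\sigma_S+D_p)},\qquad D_p=p(d-2)-d,$$
when $D_p>0$, and imposes no restriction otherwise. Over sufficiently large Hölder balls, the minimax rate is the slowest of these rates and $T^{-1/2}$, up to logarithms. The number $D_p$ is familiar from probability: $p$ independent Brownian paths can share a point exactly when $D_p<0$ [13]. The difficulty thus depends on how many distinct paths must come close together, whatever the degree of $\Psi$ in each density. In dimensions 3, 4 and 5, the threshold can be set by three or more populations.

The main step is to estimate every power of a density perturbation, as a function of position, with negligible bias and essentially the covariance of one occupation measure. Several other ingredients are borrowed. Expansion around a pilot estimator comes from [5, 6], and truncation of products of resolution levels from [7, 14]. Lower bounds from two mixtures with equal marginals appear in [15]. The series in Lemma 5.2 is the small-contrast expansion from the theory of composites [16].

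Sections 2 and 3 give the notation and assumptions, and Section 4 collects auxiliary results. Section 5 proves the main theorems. Section 6 treats Pianka's and MacArthur-Levins measures, and Section 7 treats Matusita's affinity.

## 2. Definitions and notations

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where $|x|$ is the distance to $0$. The inner product and norm of $L^2$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a compactly supported function $v$ on $\mathbb R^d$ and small $\ell$, we regard $v_\ell=\ell^{-d}v(\cdot/\ell)$ as a function on $\mathbb T^d$. A dyadic number is an integer power of $2$.

Let $I=\sum_{a\ge0}\Pi_a$ be a Littlewood-Paley decomposition. Here $\Pi_a$ is convolution with an even trigonometric polynomial $\pi_a$ of degree $O(2^a)$, and $\Pi_a\Pi_{a'}=0$ for $|a-a'|\ge2$. Both $|\pi_a|$ and $|\pi_0+\dots+\pi_a|$ are at most $C2^{ad}(1+2^a|x|)^{-2d}$. The space $C^\alpha$ has norm $\sup_a2^{a\alpha}\|\Pi_av\|_\infty$. It is an algebra, it is stable under smooth functions, and it is the usual Hölder space for noninteger $\alpha$.

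Pianka's and MacArthur-Levins measures are
$$\rho(f,g)=\frac{\langle f,g\rangle}{\|f\|\,\|g\|},\qquad \Delta(f,g)=\frac{\langle f,g\rangle}{\|f\|^2}.$$
Both are smooth functions of integrals of the form
$$\theta=\int\Psi(f_1(x),\dots,f_m(x))\,dx,\qquad \Psi\in C^\infty((0,\infty)^m).$$

A nonempty set $S\subset\{1,\dots,m\}$ is *active*, and its populations *interact*, if $\partial_S\Psi:=(\prod_{j\in S}\partial_j)\Psi$ is not identically zero. Nonempty subsets of active sets are active. For $p=|S|$, put
$$\sigma_S=\sum_{j\in S}\alpha_j,\qquad D_p=p(d-2)-d,\qquad 
\beta_*=\min_{S\text{ active},\ D_p>0}\ \frac{p\sigma_S}{2\sigma_S+D_p},$$
with $\min\emptyset=\infty$. Then $\beta_*>1/2$ is equivalent to
$$\sigma_S>\frac d2-\frac p{p-1}\quad\text{for every active }S\text{ with }p\ge2.\tag{1}$$

Constants $C$ depend only on $d,m,\Psi$, the $\alpha_j$, and the bound $B$ below. We write $x\preceq y$ if $x\le C(\log T)^Cy$ for large $T$. The symbols $o_P$ and $O_P$ are always uniform over the class of densities.

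## 3. Pilot estimators and assumptions

**Assumption 3.1 (Populations).** Each $f_j$ is a probability density on $\mathbb T^d$ with $1/B\le f_j\le B$ and $\|f_j\|_{C^{\alpha_j}}\le B$, where $\alpha_j>0$.

**Assumption 3.2 (Paths).** We observe independent stationary diffusions $X^{(1)},\dots,X^{(m)}$ on $[0,T]$. The generator of $X^{(j)}$ is $L_{f_j}$, where $L_f=f^{-1}\nabla\cdot(f\nabla)$ is defined by the Dirichlet form $\int|\nabla v|^2f$ on $L^2(f)$.

**Remark 3.1.** For smooth $f$ this process solves $dX_t=\nabla\log f(X_t)\,dt+\sqrt2\,dW_t$. Our lower bounds use only smooth densities.

Put $\varphi_j=\partial_j\Psi(f_1,\dots,f_m)$ and
$$\mathcal L_T=\sum_{j=1}^m\Big(\frac1T\int_0^T\varphi_j(X^{(j)}_t)\,dt-\langle\varphi_j,f_j\rangle\Big),\qquad
\Sigma^2=2\sum_{j=1}^m\int_0^\infty\operatorname{Cov}\big(\varphi_j(X^{(j)}_0),\varphi_j(X^{(j)}_t)\big)dt.$$
We call $\hat\theta$ *efficient* if $\hat\theta-\theta=\mathcal L_T+o_P(T^{-1/2})$. This is the uniform version of the usual notion. At smooth densities, $\Sigma^2$ is the semiparametric information bound; see [12, Section 2.2].

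We use the following tuning parameters. Let $s=\min(\alpha_1,\dots,\alpha_m,1/2)$, $\gamma=s/2$ and $\varepsilon=T^{-1-d/s}$. Choose dyadic $r$ and $h$ with
$$r^{-(d+2+\max_j\alpha_j)}\asymp T^{1/8},\qquad h^\gamma\asymp\varepsilon.$$
Put $\eta=r^{s/4}$, and fix an integer $M$ such that $\eta^M\le\varepsilon$ for large $T$. Let $\chi$ be a smooth radial probability density supported in $\{|x|<1/2\}$, and put $\kappa=\chi*\chi$ and $\psi=\kappa_{1/2}-\kappa$.

Consider one population, with density $f$ and exponent $\alpha$. Cut its path into auxiliary segments $0,\dots,M$ of length $T/\log T$ and a main segment of length $T(1-o(1))$, separated by gaps of length $\log^2T$. Let $\mu_0,\dots,\mu_M$ and $\mu$ be their normalized occupation measures. Define
$$\tilde f=\sum_{2^a\le1/r}\Pi_a\mu_0,\qquad u=f/\tilde f-1,\qquad b=\nabla\log\tilde f,\qquad \hat w_i=\chi_r*(\mu_i/\tilde f)-1\quad(1\le i\le M).$$
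All estimators are set to zero if some pilot $\tilde f$ is not positive.

## 4. Auxiliary results

**Theorem 4.1** (see [17]). *If $1/B\le f\le B$, the diffusion has a continuous transition density $P_t(x,y)$ and a spectral gap of at least $1/C$. Moreover,*
$$P_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}\quad(t\le3),\qquad |P_t(x,y)/f(y)-1|\le Ce^{-t/C}\quad(t\ge1).\tag{2}$$

The first bound is Aronson's estimate. The gap follows from the Poincaré inequality, and these two facts give the second bound.

Let $G(x)=|x|^{2-d}$ for $d\ge3$, and $G(x)=\log(2/|x|)$ for $d\le2$. By (2), both $\int_0^3P_t(x,y)dt$ and $\int_0^\infty|P_t(x,y)-f(y)|dt$ are at most $CG(x-y)$. Hence the normalized occupation measure $\nu$ of a segment of length $T'$ satisfies
$$|\operatorname{Cov}(\nu(c),\nu(c'))|\le\frac C{T'}\langle|c|,G*|c'|\rangle,\qquad \operatorname{Var}\nu(c)\le\frac C{T'}\|c\|^2.\tag{3}$$

By (2), the joint law of the segments is within $o(1)$ in total variation of the law of independent stationary segments. Our upper bounds are statements in probability, so we may treat the segments as independent.

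**Lemma 4.1.** *With probability $1-o(1)$,*
$$1/(2B)\le\tilde f\le2B,\qquad \|u\|_{C^\alpha}\le C,\qquad \|u\|_{C^\gamma}+r\|b\|_{C^\gamma}\le C\eta^2.$$
*Given such a pilot, $\mathbb E\hat w_i=\chi_r*u$ and $\mathbb E\|\hat w_i\|_\infty^2\le C\eta^2$. Also $\operatorname{Var}\langle H,\hat w_i\rangle\preceq\|\chi_r*H\|^2/T$ for integrable $H$.*

*Proof.* By (3), each Fourier coefficient of $\mu_0$ has variance $\preceq1/T$. Summing over $O(r^{-d})$ frequencies shows that $\tilde f-\mathbb E\tilde f$ and its derivatives up to order $\lceil\alpha\rceil$ are uniformly $o_P(r)$. With probability $1-o(1)$ we therefore have
$$\|\tilde f\|_{C^\alpha}\le C,\qquad\|f-\tilde f\|_\infty\le Cr^s,\qquad\|\nabla\tilde f\|_\infty\le Cr^{s-1}.$$
Interpolation gives $\|u\|_{C^\gamma}\le Cr^{s/2}$, and Bernstein's inequality gives $\|b\|_{C^\gamma}\le Cr^{s-1-\gamma}$. The same Fourier summation gives $\mathbb E\|\hat w_i-\chi_r*u\|_\infty^2\preceq r^{-2d}/T$. The last claim follows from (3). ∎

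Until the end of the proof of Theorem 5.1, we condition on pilots with these properties.

## 5. Lemmas and main results

Let $K(x)=(|x|+h^2)^{-d}$, so that $\int K\preceq1$. Splitting the convolution at distance $|x|/2$ from $x$ shows that $K*G\preceq G$.

For a bounded number of points $x_i$ with radii $\ell_i\in[h^2,1]$, put
$$\delta_{ij}=|x_i-x_j|+\ell_i+\ell_j,\qquad \mathcal W=\max_{\text{spanning trees}}\ \prod_{\text{edges }ij}\delta_{ij}^{-d}.$$
For a single point, $\mathcal W=1$. Radii equal $h^2$ unless stated otherwise.

**Lemma 5.1.** *Let $\mathcal W'$ be the weight with the point $x_k$ removed.*

1. *$\mathcal W\asymp\mathcal W'\max_{i\ne k}\delta_{ik}^{-d}$.*
2. *$\int\mathcal W\,dx_k\preceq\mathcal W'$.*
3. *If $\ell_k=h^2\le\ell\le1$, then $\ell^{-d}\int_{|x_k-x^*|\le4\ell}\mathcal W\,dx_k$ is $\preceq$ the weight with $x_k=x^*$ and $\ell_k=\ell$.*
4. *The points can be ordered so that $\mathcal W\le C\prod_i\delta_{i,i+1}^{-d}$.*

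*Proof.* The $\delta_{ij}$ satisfy the triangle inequality. For the lower bound in part 1, attach $x_k$ as a leaf. For the upper bound, take any tree and let $i$ be the nearest tree neighbor of $k$. Replace every other edge $kj$ by $ij$, and use $\delta_{ij}\le2\delta_{kj}$. This makes $k$ a leaf. Part 2 follows from part 1.

For part 3, it suffices by part 1 to show that
$$\ell^{-d}\int_{|x_k-x^*|\le4\ell}\delta_{ik}^{-d}\,dx_k\preceq(|x^*-x_i|+\ell_i+\ell)^{-d}.$$
If $|x^*-x_i|+\ell_i\ge8\ell$, compare the integrand pointwise. Otherwise use $\int K\preceq1$.

For part 4, remove the longest edge of a tree and order the two components by induction. Join the two paths. By the triangle inequality, the new edge is at most $C$ times as long as the removed one. ∎

The transition operator over an exponential time of mean $\ell^2$ is $Q^f_\ell=(1-\ell^2L_f)^{-1}$. Its Brownian counterpart $Q_\ell=(1-\ell^2\nabla^2)^{-1}$ is convolution with a periodized Bessel kernel $q_\ell$, and $q_\ell(x)\ge\ell^{-d}/C$ for $|x|\le2\ell$. Define
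$$\mathcal Dv=(v,\ell\nabla v),\qquad \iota v=(v,0),\qquad \Gamma=\mathcal DQ_\ell\mathcal D^*,\qquad N(v_0,\mathbf v)=(\ell\,b\cdot\mathbf v,0).$$
A *word* is an operator
$$\pm\,\iota^*\Gamma V_1\Gamma\cdots V_t\Gamma\iota\,v,\qquad 0\le t\le2M,\quad V_i\in\{u,N,uN\},\quad v\in\{1,u\}.$$
Its *weight* is the number of factors $u$ plus twice the number of factors $N$. Operator norms below are on $C(\mathbb T^d)$ unless stated otherwise. A bounded operator on this space is a signed kernel, and its norm is the supremum of the total variations.

**Lemma 5.2.** *Let $h\le\ell\preceq r$.*

1. *$Q^f_\ell$ is a fixed finite sum of words, up to an error of norm $\preceq\varepsilon$. The only word of weight zero is $Q_\ell$. The words of weight one sum to $\dot Q_\ell=\ell^2Q_\ell(\nabla u\cdot\nabla)Q_\ell$, where $\nabla u$ is a distribution.*
2. *There is a convolution operator $\bar\Gamma$, independent of $f$, whose kernel is bounded by $CK$ and supported in $\{|x|\le\ell\log^2T\}$. Replacing every $\Gamma$ in a word by $\bar\Gamma$ causes an error of norm $\preceq\varepsilon$.*
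3. *Every word has norm $\preceq1$, and $Q^f_\ell-Q_\ell$ has norm $\preceq\eta$.*

*Proof.* The function $v=Q_\ell^fg$ satisfies $\int f(v\zeta+\ell^2\nabla v\cdot\nabla\zeta)=\int fg\zeta$ for all $\zeta\in H^1$. Replacing $\zeta$ by $\zeta/\tilde f$ gives
$$\mathcal D^*(I+V)\mathcal Dv=(1+u)g,\qquad V=u-N-uN.$$
Since $\mathcal D^*\mathcal D=Q_\ell^{-1}$, we obtain $(I+\Gamma V)\mathcal Dv=\Gamma\iota(1+u)g$. The operator $\Gamma$ is an orthogonal projection in $L^2$, and $\|V\|_\infty\preceq\eta$. Thus
$$Q^f_\ell=\sum_{t\ge0}\iota^*(-\Gamma V)^t\Gamma\iota(1+u).$$

The entries of $\Gamma$ are smooth symbols of order $0$ in $\ell\xi$, and those of $\Gamma\iota$ have order at most $-1$. On the $a$th Littlewood-Paley block their sup-norm bounds are therefore $C$ and $C\min(1,(2^a\ell)^{-1})$. Hence
$$\|\Gamma\|_{C^\gamma\to C^\gamma}\le C,\qquad\|\Gamma\iota\|_{L^\infty\to C^\gamma}\le C\ell^{-\gamma}.$$
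As $\|V\|_{C^\gamma}\preceq\eta$, the terms with $t>2M$ have total norm $\preceq\eta^{2M}h^{-\gamma}\preceq\varepsilon$. The words of weight one sum to $Q_\ell(u\mathcal D^*\mathcal D-\mathcal D^*u\mathcal D)Q_\ell=\dot Q_\ell$. This proves part 1.

Away from $0$, the kernel of $\Gamma$ consists of $q_\ell$, $\ell\,\partial q_\ell$ and $\ell^2\partial^2q_\ell$, up to sign. These are bounded by $C|x|^{-d}e^{-|x|/(C\ell)}$. The kernel of $\kappa_{h^2}*\Gamma$ is also at most $Ch^{-2d}$, because the symbol of $\Gamma$ is bounded. So this kernel is bounded by $CK(x)e^{-|x|/(C\ell)}$. Let $\bar\Gamma$ be its restriction to $|x|\le\ell\log^2T$. The discarded part is smaller than every power of $1/T$.

Replace the factors $\Gamma$ one at a time, from left to right. At each replacement, the current factor together with those to its right maps $L^\infty$ to $C^\gamma$ with norm $\preceq\ell^{-\gamma}$. Mollification costs $Ch^{2\gamma}$ in sup norm, and the factors to the left have norm $\preceq1$. The error is $\preceq h^{2\gamma}\ell^{-\gamma}\preceq\varepsilon$. This proves part 2. Part 3 follows because $\bar\Gamma$ has norm $\preceq1$. ∎

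The next lemma shows that two positions of the path measure a local average of $u$ to first order.

**Lemma 5.3.** *For $h\le\ell\le r$ there is a smooth function $A_\ell(y,z)$, independent of $f$, bounded by $C\ell^{-d}$ and supported in $\{|y|,|z|\le2\ell\}$, such that*
$$\int A_\ell(y,z)q_\ell(y-z)\,dz=0=\int A_\ell(y,z)q_\ell(y-z)\,dy,\tag{4}$$
$$\iint A_\ell(y-x,z-x)\,\dot Q_\ell(y,dz)\,dy=\psi_\ell*u(x).\tag{5}$$

*Proof.* Since $\psi$ is radial with integral zero, $\psi=-\nabla^2\omega$ for a smooth $\omega$ supported in the unit ball. Let $\vartheta$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Put
$$R(y,z)=\vartheta(z-y)\Big[\omega(y)+\omega(z)+|z-y|^2\,\frac{2\omega(y)+\psi(y)}{2d}\Big].$$
On the diagonal, $R=\nabla_y^2R=\nabla_z^2R=2\omega$ and $\nabla_zR=\nabla\omega$. Let
$$R_\ell(y,z)=\ell^{-d}R(y/\ell,z/\ell),\qquad A_\ell=(1-\ell^2\nabla_y^2)(1-\ell^2\nabla_z^2)R_\ell.$$
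The integrals in (4) are the diagonal values of $(1-\ell^2\nabla_y^2)R_\ell$ and $(1-\ell^2\nabla_z^2)R_\ell$, so they vanish. In (5), the two factors $Q_\ell$ turn $A_\ell$ into $R_\ell$. What remains is $\ell^2\int\nabla u(y)\cdot\nabla\omega_\ell(y-x)\,dy=\psi_\ell*u(x)$. ∎

A *form of order $n$* is a function
$$\Lambda(x_0)=\int F(x_0,x_1,\dots,x_k)\prod_{i=1}^ku(x_i)\,dx_1\cdots dx_k,\qquad 0\le k\le n,$$
whose kernel $F$ has three properties. It is computable from $\tilde f$ and $T$. It vanishes unless $\operatorname{diam}\{x_1,\dots,x_k\}\preceq r$. Finally,
$$|F|\preceq\eta^{n-k}\,\mathcal W(x_0,\dots,x_k).$$
All orders that occur are bounded by a constant. By Lemma 5.1, $\|\Lambda\|_1\preceq\eta^n$.

**Lemma 5.4.** *Let $\Lambda$ be a form of order $n$, where $2\le n\le M$. There are a random function $Z$, computed from the path, and $\preceq1$ forms $\Lambda'$ of order greater than $n$, such that*
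$$\Big\|\mathbb EZ-\Lambda-\sum\Lambda'\Big\|_1\preceq\varepsilon.$$
*Any two functions $Z,Z'$ obtained in this way satisfy*
$$\operatorname{Var}\langle c,Z\rangle\preceq\frac{\eta\|c\|_\infty^2}T,\qquad|\operatorname{Cov}(Z(x),Z'(x'))|\preceq\frac{r^{-d}+G(x-x')}T.\tag{6}$$

*Proof.* If $k=0$, take $Z=\Lambda$. Let $k\ge1$. Replacing each $u$ by
$$\kappa_h*u=\kappa_r*u+\sum_{\ell\text{ dyadic},\ 2h\le\ell\le r}\psi_\ell*u$$
changes $\Lambda$ by $\preceq\varepsilon$ in $L^1$. Expand the product. In a given term, call $i$ *fine* if it carries $\psi_{\ell_i}*u$. Call $i$ *coarse* if it carries $\kappa_r*u$, and then put $\ell_i=r$. Let $k_1$ and $k_0$ count the fine and coarse indices.

Give $x_i$ the radius $\ell_i$. By Lemma 5.1(4), the space of $x=(x_1,\dots,x_k)$ splits into $\preceq1$ Borel sets $\Omega$. On each of them, after relabeling, there are fixed dyadic numbers $L_i$ with
$$L_i/2<\delta_{i,i+1}\le L_i,\qquad\mathcal W(x_1,\dots,x_k)\le C\prod_{i<k}L_i^{-d}.$$
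Only sets with all $L_i\preceq r$ meet the support of $F$. We construct a statistic for one term and one set $\Omega$. The final $Z$ is the sum of these statistics.

*Step 1: construction.* Sample the main segment at positions $y_1,z_1,\dots,y_k,z_k$, starting from $y_1=X_t$, with independent waiting times as follows.

- If $i$ is fine, the time from $y_i$ to $z_i$ is exponential with mean $\ell_i^2$. We call this step a *window*.
- If $i$ is coarse, then $z_i=y_i$.
- The time from $z_i$ to $y_{i+1}$ is exponential with mean $L_i^2$. We call this step a *link*.

Put
$$\Phi(x_0)=\frac{\int_\Omega F(x_0,x)\prod_{i\text{ fine}}A_{\ell_i}(y_i-x_i,z_i-x_i)\prod_{i\text{ coarse}}\chi_r(y_i-x_i)\,dx}{\tilde f(y_1)\prod_{i<k}q_{L_i}(y_{i+1}-z_i)}.$$
If the numerator is nonzero, some $x^*\in\Omega$ has $x_i^*$ within $2\ell_i$ of $y_i$ and $z_i$ for all $i$. Then $|y_{i+1}-z_i|\le2L_i$, so the denominator is at least $\prod L_i^{-d}/C$. The integral extends only over $|x_i-x_i^*|\le4\ell_i$. Apply Lemma 5.1(3) to each $x_i$, and then Lemma 5.1(1) to $x_0$. This gives
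$$|\Phi(x_0)|\preceq\eta^{n-k}\sum_iK(x_0-y_i).\tag{7}$$

Let $\xi_t(x_0)$ be the average over the waiting times of
$$\Phi(x_0)\prod_{i\text{ coarse}}\hat w_i(y_i)\cdot\mathbf 1\{\text{total waiting time}\le r\}.$$
The statistic is the average of $\xi_t$ over those $t$ for which $[t,t+r]$ lies in the main segment.

In Steps 2 and 3 we test against a function $c$ with $\|c\|_\infty\le1$. By (7), $\langle c,\Phi\rangle$ is a continuous function of the positions, of size $\preceq\eta^{n-k}$. The indicator fails with probability smaller than every power of $1/T$, even given one sampled position. It can therefore be ignored in the means below.

*Step 2: the mean.* Averaging over the auxiliary segments replaces each $\hat w_i$ by $\chi_r*u$. The sampled positions form a Markov chain with initial density $\tilde f(1+u)$ and transitions $Q^f$. Expand the transitions into words by Lemma 5.2, at a cost $\preceq\varepsilon$. Also expand the initial factor $1+u$, giving its two terms weights $0$ and $1$.

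A link of weight zero cancels its factor in the denominator of $\Phi$. By (4), a term containing a window of weight zero therefore vanishes in each of two cases:

- the following link has weight zero or is absent (integrate over $z_i$);
- the preceding link, or the initial factor if $i=1$, has weight zero (integrate over $y_i$).

Consider a nonzero term of total weight at most $k_1$. By the first case, each window together with its following link has weight at least one. Hence each such pair has weight exactly one, and everything else has weight zero. If some window had weight zero, the first such window would fall under the second case. So every window has weight one. By (5), these terms sum to
$$\int_\Omega F(x_0,x)\prod_{i\text{ fine}}\psi_{\ell_i}*u(x_i)\prod_{i\text{ coarse}}\kappa_r*u(x_i)\,dx,$$
which is the required part of $\Lambda$.

In each remaining term, replace $\Gamma$ by $\bar\Gamma$, at a cost $\preceq\varepsilon$, and write out all convolutions. Suppose its words and initial factor contain $n_u$ factors $u$ and $n_N$ factors $N$. Then $n_u+2n_N>k_1$. With the coarse factors included, the term has $k_0+n_u$ factors $u$, all at distinct integration variables.

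The kernels $\bar\Gamma$ join the variables into a chain. Each coarse factor adds a leaf through $\chi_r\le CK$, and (7) attaches $x_0$. The coefficient is therefore known, and is $\preceq\eta^{n-k+2n_N}$ times the weight $\mathcal W$ of all the variables. On its support, the variables other than $x_0$ have diameter $\preceq r$. Use Lemma 5.1(2) to integrate out those that carry no $u$, keeping $x_0$. The result is a form of order
$$(n-k+2n_N)+(k_0+n_u)=n-k_1+n_u+2n_N>n.$$

*Step 3: the variance.* Put $e=1$ if $k_1\ge1$, and $e=0$ otherwise. Let $j$ be $1$ or a coarse index. For bounded continuous functions $v_i$,
$$\Big|\mathbb E\Big[\langle c,\Phi\rangle\prod_{i\text{ coarse}}v_i(y_i)\,\Big|\,y_j\Big]\Big|\preceq\eta^{n-k+e}\prod\|v_i\|_\infty.\tag{8}$$
For $e=0$ this follows from (7). For $e=1$, reversibility shows that the chain runs in both directions from $y_j$ with transitions $Q^f$. Replacing them by Brownian transitions changes the law by $\preceq\eta$ in total variation. The Brownian mean is zero, by integration over $z_i$ in any window.

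Let $U=\prod_{i\text{ coarse}}\|\hat w_i\|_\infty$, and condition on the $\hat w_i$. The variable $\langle c,\xi_t\rangle$ depends only on the path in $[t,t+r]$, and has size $\preceq\eta^{n-k}U$. By (8), its mean given $X_t$ has size $\preceq\eta^{n-k+e}U$. Use the first bound at lags below $r$, and the spectral gap at larger lags. The expected conditional variance of the statistic is then
$$\preceq\eta^{2(n-k+k_0)}(r+\eta^e)/T\preceq\eta/T,$$
because $k_0=k$ when $e=0$.

For coarse $j$, the conditional mean has the form $\langle H_j,\hat w_j\rangle$, where $H_j$ does not involve $\hat w_j$. By (8),
$$\mathbb E\|H_j\|_\infty^2\preceq\eta^{2(n-k+e+k_0-1)}\le\eta^2,$$
where we use $n\ge2$ when $e=0$. The Efron-Stein inequality and Lemma 4.1 bound the variance of the conditional mean by $\preceq\eta^2/T$. This proves the first part of (6).

*Step 4: the covariance.* Now evaluate at a point $x_0$ instead of testing against $c$. Each $y_i$ has density $f$, so (7) gives $\mathbb E\|H_j\|_1^2\preceq1$. Hence $\mathbb E\|\chi_r*H_j\|^2\preceq r^{-d}$. By the Efron-Stein and Cauchy-Schwarz inequalities, the conditional means contribute $\preceq r^{-d}/T$ to the covariance.

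Given the $\hat w_i$, (7) also gives $\mathbb E|\xi_t(x)|\preceq U$. For $|t-t'|\ge2$, (2) then yields
$$|\operatorname{Cov}(\xi_t(x),\xi'_{t'}(x'))|\preceq UU'e^{-|t-t'|/C}.$$
For $|t-t'|<2$, fix the waiting times and integrate over $t'$. By (7) and the bound $\int_0^3P_t\,dt\le CG$,
$$\int_{|t-t'|<2}\mathbb E|\xi_t(x)\xi'_{t'}(x')|\,dt'\preceq UU'\,(K*G*K)(x-x')\preceq UU'\,G(x-x').$$
Since $\mathbb E\,UU'\le C$, the second part of (6) follows. Both bounds survive summation over $\preceq1$ statistics. ∎

**Lemma 5.5.** *For $1\le k\le M$ there is a random signed measure $Z_k$, computed from the path, such that for bounded $c$,*
$$|\mathbb EZ_k(c)-\langle c,u^k\rangle|\preceq\varepsilon\|c\|_\infty,\qquad\operatorname{Var}Z_k(c)\preceq\eta^{\mathbf 1\{k\ge2\}}\|c\|_\infty^2/T.$$
*Moreover, for $2^a\le T^{1/s}$,*
$$|\operatorname{Cov}(\Pi_aZ_k(x),\Pi_aZ_k(x'))|\preceq T^{-1}\big[r^{-d}+(|x-x'|+2^{-a})^{-(d-2)_+}\big].\tag{9}$$

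*Proof.* For $k=1$, take $Z_1=\mu/\tilde f-1$ and use (3).

For $k\ge2$, the function $u^k$ is within $C\varepsilon$ of $(\kappa_h*u)^k$, which is a form of order $k$. Suppose that $u^k$ minus the mean of the current statistic is a sum of $\preceq1$ forms of order at least $n$, up to $\preceq\varepsilon$ in $L^1$. Add the statistics of Lemma 5.4 for the forms of order $n$. The same property then holds with $n+1$. Start from the zero statistic and $n=k$, and stop at $n=M+1$. The remaining forms have norm $\preceq\varepsilon$.

The variance bound follows from (6). Convolving the covariance bound with $|\pi_a|$ in both variables gives (9). ∎

We can now state the main results.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, and put $\beta=\min(\beta_*,3/4)$. There is an estimator $\hat\theta$ such that*
$$\hat\theta-\theta=\mathcal L_T+o_P(T^{-1/2})+O_P\big(T^{-\beta}(\log T)^C\big).$$

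*Proof.* Write $\tilde f_j$, $u_j$ and $Z_{j,k}$ for the objects built from path $j$. Taylor's formula gives
$$\theta=\sum_{|\mathbf k|\le M}\int c_{\mathbf k}\prod_ju_j^{k_j}+O(\varepsilon),\qquad c_{\mathbf k}=\partial^{\mathbf k}\Psi(\tilde f_1,\dots,\tilde f_m)\prod_j\frac{\tilde f_j^{k_j}}{k_j!}.$$
The coefficients are known and bounded, and the term $\mathbf k=0$ needs no estimation. For the other terms let $J=\{j:k_j\ge1\}$. The coefficient vanishes unless $J$ is active.

If $J=\{j\}$, use $Z_{j,k_j}(c_{\mathbf k})$. For $k_j\ge2$ its error is $o_P(T^{-1/2})$, by Lemma 5.5. For $k_j=1$ its error is the centered average of $\partial_j\Psi(\tilde f_1,\dots,\tilde f_m)$ over the main segment. By (3), we may replace this function by $\varphi_j$, and the main segment by the whole path, at a cost $o_P(T^{-1/2})$. These terms produce $\mathcal L_T$.

If $|J|\ge2$, use
$$\sum_{\mathbf a}\int c_{\mathbf k}\prod_{j\in J}\Pi_{a_j}Z_{j,k_j},\qquad\text{summed over }\ \sum_{j\in J}\alpha_ja_j\le\beta\log_2T.\tag{10}$$
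There are $\preceq1$ retained indices $\mathbf a$, and each satisfies $2^{a_j}\le T^{1/s}$. By Lemma 5.5, the mean of each factor differs from $\Pi_{a_j}u_j^{k_j}$ by $\preceq2^{a_jd}\varepsilon\le1/T$ in sup norm. In particular, this mean has size $\preceq\eta$. Since $\|u_j^{k_j}\|_{C^{\alpha_j}}\le C$, the omitted indices contribute at most $C\sum2^{-\sum_j\alpha_ja_j}\preceq T^{-\beta}$. So the bias of (10) is $\preceq T^{-\beta}$.

Fix a retained $\mathbf a$, and split each of the independent factors into its mean and its centered part. Consider the term whose centered factors form a nonempty set $S'\subset J$. If $|S'|=1$, at least one other factor is a mean, and Lemma 5.5 bounds the variance by $\preceq\eta^2/T$. If $|S'|\ge2$, then (9) bounds the variance by
$$\preceq\sum_{S\subset S'}\Big(\frac{r^{-d}}T\Big)^{|S'\setminus S|}\mathcal V_S,\qquad \mathcal V_S=T^{-|S|}\int\prod_{j\in S}(|x|+2^{-a_j})^{-(d-2)_+}dx.$$
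Since $r^{-d}\le CT^{1/8}$, the terms with $|S|\le1$ are $O(T^{-7/4})$. It remains to prove that $\mathcal V_S\preceq T^{-2\beta}$ when $p=|S|\ge2$.

This is immediate for $d\le2$. For $d\ge3$, let $S_i=\{j\in S:a_j\ge i\}$. The shell $|x|\asymp2^{-n}$ contributes to the integral at most
$$C\,2^{-nd}\prod_{j\in S}2^{(d-2)\min(a_j,n)}=C\,2^{\sum_{i=1}^nD_{|S_i|}}.$$
For $n=\max_ja_j$, the same bound covers the whole central ball. We claim that
$$\beta D_{|S_i|}\le(p-2\beta)\,\sigma_{S_i}.$$
If $D_{|S_i|}\le0$, this is trivial. Otherwise $S_i$ is active, and $\beta\le\beta_*$ gives $\beta D_{|S_i|}\le(|S_i|-2\beta)\sigma_{S_i}$. Summing the claim over $i$ yields
$$\sum_{i=1}^nD_{|S_i|}\le\frac{p-2\beta}\beta\sum_{j\in S}\alpha_ja_j\le(p-2\beta)\log_2T.$$
There are $\preceq1$ shells, so $\mathcal V_S\preceq T^{-p}T^{p-2\beta}=T^{-2\beta}$. Chebyshev's inequality completes the proof. ∎

**Theorem 5.2.** *Let Assumptions 3.1 and 3.2 hold with $B$ sufficiently large, and suppose that $\theta$ is not constant on smooth positive densities. Then there is $c>0$ such that*
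$$\liminf_{T\to\infty}\ \inf_{\hat\theta}\ \sup_{f_1,\dots,f_m}\mathbb P\big(|\hat\theta-\theta|\ge c\,T^{-\min(\beta_*,1/2)}\big)\ge1/3.$$
*If $\beta_*\le1/2$, no efficient estimator exists.*

*Proof.* For smooth $f$, Girsanov's theorem gives the likelihood of a path relative to $f\equiv1$:
$$f(X_0)\exp\Big(\tfrac12\int_0^T\nabla\log f(X_t)\cdot dX_t-\tfrac14\int_0^T|\nabla\log f(X_t)|^2dt\Big).\tag{11}$$
The Kullback-Leibler divergence between the path laws for $f$ and $f'$ is therefore
$$\int f\log(f/f')+\frac T4\int|\nabla\log(f/f')|^2f.\tag{12}$$

Since $\theta$ is not constant, it has a nonzero derivative at some point of a segment of smooth positive densities. Two points of this segment at distance $\lambda T^{-1/2}$ have divergence $O(\lambda^2)$. For small $\lambda$, Le Cam's two-point argument gives the bound $cT^{-1/2}$.

Now suppose that $\beta_*\le1/2$, and let $S$ attain the minimum defining $\beta_*$. Then $\sigma_S<d/2$. Choose $\mathbf t\in(0,\infty)^m$ with $\partial_S\Psi(\mathbf t)\ne0$, and smooth positive densities $f_j^*$ that equal $t_j$ on a small dyadic cube $\mathcal Q$. Divide $\mathcal Q$ into cubes of dyadic side $\ell\asymp T^{-p/(2\sigma_S+D_p)}$.

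Choose $\zeta\in C_c^\infty((0,1)^d)$ with $\int\zeta=0$ and $\int\zeta^p\ne0$. Let $\zeta_i$ be its copy, of the same height, on the $i$th cube. For signs $\epsilon_{ij}$, put
$$f_j=f_j^*+\lambda\ell^{\alpha_j}\sum_i\epsilon_{ij}\zeta_i\quad(j\in S),\qquad f_j=f_j^*\quad(j\notin S).$$
For $\lambda\le1$ and large $B$ and $T$, these densities satisfy Assumption 3.1.

Consider two priors under which the vectors $(\epsilon_{ij})_{j\in S}$ are independent over $i$. Under the first, each vector is uniform. Under the second, it has probabilities $2^{-p}(1+\frac12\prod_j\epsilon_{ij})$. The difference of the two prior means of $\theta$ is an integrated mixed difference of $\Psi$, and equals
$$\tfrac12|\mathcal Q|\,\lambda^p\ell^{\sigma_S}\Big(\partial_S\Psi(\mathbf t)\int\zeta^p+o(1)\Big).$$
Its absolute value is of order $T^{-\beta_*}$. Under either prior, $\theta$ is a constant plus $O(\ell^{-d})$ independent terms of size $O(\ell^d)$. Its standard deviation is thus $O(\ell^{d/2})=o(\ell^{\sigma_S})$.

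Let $\mathbb P_0$ and $\mathbb P_1$ be the two mixture laws of the data. The supports of the $\zeta_i$ are disjoint, so (11) is a product of factors, each involving at most one sign. Under $\mathbb P_0$, the signs are therefore independent given the data. With $M_{ij}=\mathbb E_0[\epsilon_{ij}\mid X^{(j)}]$, we get
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_i\Big(1+\frac12\prod_{j\in S}M_{ij}\Big).$$

By Pinsker's inequality, $\mathbb E_0M_{ij}^2$ is at most twice the mutual information of $\epsilon_{ij}$ and $X^{(j)}$. By convexity, this information is at most the largest divergence caused by flipping that sign. So (12) gives
$$\mathbb E_0M_{ij}^2\le C\lambda^2T\ell^{2\alpha_j+d-2}.$$
Under $\mathbb P_0$ the paths are independent and $\mathbb E_0M_{ij}=0$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\frac14\sum_i\prod_{j\in S}\mathbb E_0M_{ij}^2\le C\lambda^{2p}\,T^p\ell^{2\sigma_S+D_p}\le C\lambda^{2p}.$$
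For small $\lambda$ the total variation distance is at most $1/4$. Every test between the mixtures then has an error probability of at least $3/8$. Thresholding an estimator midway between the two prior means proves the lower bound.

Finally, let $\varphi_j^*$ and $\mathcal L_T^*$ be defined from the fixed densities $f_j^*$, so that $\mathcal L_T^*$ is a statistic. On the family above, $\|\varphi_j-\varphi_j^*\|_\infty\to0$. Also $\langle\varphi_j^*,f_j-f_j^*\rangle=0$, because $\varphi_j^*$ is constant on $\mathcal Q$. Thus $\mathcal L_T=\mathcal L_T^*+o_P(T^{-1/2})$ by (3). If $\hat\theta$ were efficient, then $\hat\theta-\mathcal L_T^*$ would have error $o_P(T^{-1/2})$ on this family. This contradicts the bound just proved. ∎

To estimate $\Sigma^2$, cut each path into batches of length $\log T$. For path $j$, take the empirical variance of the batch averages of $\partial_j\Psi(\tilde f_1,\dots,\tilde f_m)$ and multiply it by $\log T$. Let $\hat\Sigma^2$ be the sum over $j$.

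**Corollary 5.1.** *Let Assumptions 3.1 and 3.2 hold with $B$ sufficiently large. An efficient estimator of $\theta$ exists if and only if (1) holds. In that case*
$$\sqrt T(\hat\theta-\theta)\xrightarrow{d}N(0,\Sigma^2),$$
*uniformly in the bounded Lipschitz metric, and $\hat\Sigma^2-\Sigma^2=o_P(1)$.*

*Proof.* A constant functional has no active set with $p\ge2$, by the mixed difference computation above applied to one cube. So the first claim follows from Theorems 5.1 and 5.2.

The integrands in $\mathcal L_T$ are uniformly bounded. Use blocks of length $T^{1/4}$ separated by gaps of length $\log^2T$. By (2), the gaps are negligible and the blocks are asymptotically independent. Lindeberg's theorem gives the uniform normal limit.

If the true $\varphi_j$ are used in $\hat\Sigma^2$, then (2) shows that its mean is $\Sigma^2+o(1)$ and its variance is $\preceq1/T$. Using the pilots changes it by $O_P(\eta\log T)$. ∎

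Under (1), the interval
$$\hat\theta\mp z_{1-\delta/2}\,\hat\Sigma/\sqrt T$$
therefore has asymptotic coverage $1-\delta$, uniformly over densities for which $\Sigma$ is bounded away from zero. Here $z_{1-\delta/2}$ is the standard normal quantile.

## 6. Results for Pianka's and MacArthur-Levins measures

Let $m=2$, $f=f_1$, $g=f_2$ and $\sigma=\alpha_1+\alpha_2$. Define $\mathcal L_T$, $\Sigma^2$ and efficiency as before, using
$$\varphi_1=\frac g{\|f\|\|g\|}-\frac{\rho f}{\|f\|^2},\qquad\varphi_2=\frac f{\|f\|\|g\|}-\frac{\rho g}{\|g\|^2}\qquad\text{for }\rho,$$
$$\varphi_1=\frac{g-2\Delta(f,g)f}{\|f\|^2},\qquad\varphi_2=\frac f{\|f\|^2}\qquad\text{for }\Delta.$$
For $\hat\Sigma^2$, evaluate these functions at the pilots.

**Theorem 6.1.** *Under Assumptions 3.1 and 3.2, the following hold for both $\rho$ and $\Delta$.*

1. *If $\sigma>(d-4)/2$, there is an efficient estimator, and the normal limit and confidence interval of Section 5 are valid. This covers all positive exponents when $d\le4$.*
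2. *If $\sigma\le(d-4)/2$, there is an estimator with error $O_P(T^{-2\sigma/(2\sigma+d-4)})$. For sufficiently large $B$ this rate is minimax, and no efficient estimator exists.*

*Proof.* The integrands $t_1^2$ and $t_2^2$ have no active pair. By Theorem 5.1, $\|f\|^2$ and $\|g\|^2$ have efficient estimators in both cases. For $t_1t_2$, condition (1) reads $\sigma>(d-4)/2$. All three integrals lie in a fixed compact subset of $(0,\infty)$, so the $\delta$-method and the proof of Corollary 5.1 give part 1.

In part 2 we have $d\ge5$. Let $H=\pi_0+\dots+\pi_a$, and estimate $\langle f,g\rangle$ by
$$\frac1{T^2}\int_0^T\!\!\int_0^TH\big(X_t^{(1)}-X_{t'}^{(2)}\big)\,dt\,dt'.$$
Its bias has size $|\sum_{a'>a}\langle\Pi_{a'}f,g\rangle|\le C2^{-a\sigma}$. By (3), its two linear terms have variance $O(1/T)$. Its doubly centered term has variance at most
$$CT^{-2}\big\||H|*G\big\|^2\le CT^{-2}\int(|x|+2^{-a})^{4-2d}dx\le CT^{-2}2^{a(d-4)}.$$
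Taking $2^{a(2\sigma+d-4)}\asymp T^2$ gives the upper bound.

For the negative statements, use the proof of Theorem 5.2 with $\Psi=t_1t_2$ and $f_1^*=f_2^*=1$. On that family, $\|f\|$ and $\|g\|$ do not depend on the signs and tend to $1$. Hence $\rho$ and $\Delta$ are known multiples of $\langle f,g\rangle$, and the lower bound transfers. The functions $\varphi_j$ converge uniformly to constants there. An efficient estimator would thus have error $o_P(T^{-1/2})$, which is impossible. ∎

**Remark 6.1.** For independent samples, taking $g=1$ gives $\Delta=\rho^2=\|f\|^{-2}$. Root-$n$ estimation then requires $\alpha_1\ge d/4$, however smooth $g$ is [5, 6]. For paths, only the sum $\alpha_1+\alpha_2$ matters.

## 7. Application to Matusita's affinity

Matusita's affinity is $\int(f_1\cdots f_m)^{1/m}$, and every set of populations is active. Suppose that all exponents equal $\alpha>0$ and that $B$ is sufficiently large. By Corollary 5.1, efficient estimation is possible exactly when
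$$\alpha>\max_{2\le p\le m}\Big(\frac d{2p}-\frac1{p-1}\Big)_+ .$$
The table lists these thresholds.

| | $m=2$ | $m=3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|---|
| $d\le2$ | $0$ | $0$ | $0$ | $0$ |
| $d=3$ | $0$ | $0$ | $1/24$ | $1/20$ |
| $d=4$ | $0$ | $1/6$ | $1/6$ | $1/6$ |
| $d=5$ | $1/4$ | $1/3$ | $1/3$ | $1/3$ |
| $d\ge6$ | $(d-4)/4$ | $(d-4)/4$ | $(d-4)/4$ | $(d-4)/4$ |

In the plane, any positive smoothness suffices for any fixed number of populations. For large $m$, the hardest groups have five or six populations in dimension three, three or four in dimension four, and three in dimension five. From dimension six on, pairs determine the threshold.

These results are asymptotic, and the number of correction steps in the estimator grows as the exponents decrease. We do not treat paths recorded at fixed time intervals. We also leave open whether the logarithmic factor in Theorem 5.1 can be removed for general $\Psi$.
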